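# FROM WAIT-AND-SEE BOUNDS TO MULTISTAGE BOUNDS FOR LINEAR PROGRAMS WITH DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

Take a linear program with $T$ stages on a finite scenario tree, whose right-hand side is affine in $m$ dependent random variables. Suppose that the Edmundson–Madansky bound, which replaces these variables by independent two-point variables, is valid for every wait-and-see problem. We prove that it is then valid for every multistage problem, whatever the horizon, once the two-point variables are dilated about their means. A factor $O(\log 2m)$ suffices if they are symmetric, and $O(\log^7(2m/p))$ if their probabilities are at least $p$. In the symmetric case $O(\sqrt T)$ also suffices. No constant factor does. Some examples require order $T^{1/4}$ in the symmetric case, and order $T/\log^2T$ in the general case, where $T$ is always enough. We also show that, on finite trees, the subgaussian comparison theorem has a nonanticipative form with loss $O(\log 2m)$, and none with bounded loss.

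In [9] Madansky bounds the expected value of a linear program with independent, bounded right-hand sides by moving each of them to the two ends of its range (cf. also [4]). The bound is stated for the "wait-and-see" problem, in which all data are seen before anything is decided. Because it holds for every convex function, it also covers the two-stage "here-and-now" problem. With more stages this reasoning fails, since the cost of an optimal policy need not be convex in the path. The multistage extensions known to us, such as [5] and [10], therefore work with the conditional distribution at every node of the tree.

Much has been learned about comparing *joint* distributions. Strengthening a theorem of Talagrand [12], van Handel [13] showed that every subgaussian vector is dominated, for all convex functions, by a constant multiple of a vector of independent normal variables. The coupling behind such an inequality, however, looks at the whole path, and so it cannot be used to transfer a policy.

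We ask whether a comparison of joint distributions nevertheless controls all multistage problems. Theorems 1 and 2 show that it does, up to logarithmic factors, with no Markov or mixing assumption and with arbitrary side information. Theorem 3 gives a bound that is free of the dimension. Theorems 4 and 5 show that an unbounded loss cannot be avoided.

Let $(\Omega,P)$ be a finite probability space with information fields $\mathcal F_0\subset\dots\subset\mathcal F_T$, where $\mathcal F_0$ is trivial. Let $\xi=(\xi_1,\dots,\xi_m)$ have mean zero. Its coordinates are listed in order of observation, and those of stage $t\ge1$ form the $\mathcal F_t$-measurable block $\xi_{(t)}$. Any vector with this measurability property is called *adapted*. The problem is

$$\sum_{s\le t}A_{ts}x_s=b_t+B_t\xi_{(t)},\qquad x_t\ge0,\qquad x_t\ \ \mathcal F_t\text{-measurable},\qquad \text{minimize } E\sum_{t=0}^Tc_t'x_t, \tag{1}$$

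where the matrices and the vectors $b_t,c_t$ are known, and there is no random term at $t=0$. Denote its value by $v(\xi)$. Let $Q(z)$ be the value of the deterministic problem with $z$ in place of $\xi$. As in [9], $Q(0)\le EQ(\xi)\le v(\xi)$.

Let $\varepsilon$ have independent coordinates of mean zero, each taking two values, so that it lives on the corners of a box. We write $v(\kappa\varepsilon)$ for the value of (1) when $\kappa\varepsilon$ is observed stage by stage. Madansky's bound is $EQ(\varepsilon)$. Every maximum of finitely many affine functions is some $Q$, so this bound is valid for all wait-and-see problems exactly when

$$Ef(\xi)\le Ef(\varepsilon)\quad\text{for every convex } f. \tag{W}$$

A *scheme* assigns to each $\omega\in\Omega$ a distribution $q(\cdot\mid\omega)$ for a random corner $O$, in such a way that the distribution of $(O_{(1)},\dots,O_{(t)})$ is $\mathcal F_t$-measurable for each $t$.¹ Its *mean* is $E[O\mid\omega]$. It is *exact* if the unconditional distribution of $O$ is that of $\varepsilon$. The means of exact schemes form a compact convex set $\mathcal M$ containing $0$. Hence

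$$\kappa(\xi)=\inf\{\kappa>0:\ \xi\in\kappa\mathcal M\}$$

is subadditive and positively homogeneous.

¹ Exact schemes are causal couplings in the sense of [2], and Lemma 1 is a nonanticipative form of Strassen's theorem [11].

**Lemma 1:** *For $\kappa>0$, the inequality $v(\xi)\le v(\kappa\varepsilon)$ holds for every problem (1) if and only if $\kappa\ge\kappa(\xi)$.*

*Proof:* Take an exact scheme with mean $\xi/\kappa$ and a feasible policy $x$ for $\kappa\varepsilon$. Then $E[x_t(O)\mid\omega]$ is $\mathcal F_t$-measurable, is feasible for $\xi$, and has the same expected cost.

Conversely, let the decision at stage $t$ be a probability vector $q_t$ on the corner histories $(o_{(1)},\dots,o_{(t)})$. Require that its marginal be $q_{t-1}$ and that $\kappa\sum_o o_{(t)}q_t(o)=\xi_{(t)}$. Let the cost be $\sum_of(o)q_T(o)$. For the data $\kappa\varepsilon$ only point masses are feasible, so $v(\kappa\varepsilon)=Ef(\varepsilon)$. For the data $\xi$ the policies are the schemes with mean $\xi/\kappa$. If none is exact, the distributions $Eq_T$ form a compact convex set, possibly empty, which misses the distribution of $\varepsilon$. A separating $f$ gives $v(\xi)>v(\kappa\varepsilon)$. ∎

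Under (W), Strassen's theorem writes each block $\xi_{(t)}$ as a conditional mean, given $\xi_{(t)}$, of a copy of $\varepsilon_{(t)}$. Filling in the other stages independently and adding over $t$, we get

$$\kappa(\xi)\le T. \tag{2}$$

To improve on (2) we shall use relative entropy $D$ and mutual information $I$, with their chain rules and data-processing inequalities. We also use

$$\log Ee^f=\max_\nu\{E_\nu f-D(\nu\|P)\}, \tag{3}$$

and the fact that, for random signs with means $a$ and $a'$,

$$\tfrac12(a-a')^2\le D(a\|a')\le (a-a')^2/(1-a'^2). \tag{4}$$

The letters $C,c$ denote positive absolute constants, which may change from line to line.

We first treat processes of small total size. For $a$ between the two values of $\varepsilon_j$, consider the distribution on those values with mean $a$. Let $\ell_j(a,\cdot)$ be its density, and $J_j(a)$ its relative entropy, with respect to the distribution of $\varepsilon_j$.

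**Lemma 2:** *Let $R$ be adapted with values in the box, and suppose that $\ell_j(R_j,\cdot)\le e^\beta$ for all $j$ and $\omega$, where $\beta\ge1$. Put $J=\sum_jJ_j(R_j)$. Then*

$$\kappa(R-ER)\le2\Gamma,\qquad \Gamma=1+(2e)^\beta E[e^{6J};\,R\ne0].$$

*Proof:* Put $\alpha=1/\beta$. For $a$ between $0$ and $R_j$, convexity gives $\ell_j(a,\cdot)\le e^\beta$ and $J_j(a)\le J_j(R_j)$. On $(0,e^\beta]$ the second derivative of $x^{1+\alpha}$ is at most $6\alpha$ times that of $x\log x$. Therefore

$$1\le z_j(a):=E\,\ell_j(a,\varepsilon_j)^{1+\alpha}\le1+6\alpha J_j(R_j).$$

Fix $\omega$ and draw $O_1,O_2,\dots$ in turn, starting with $M_0=1$. Call step $j$ active if $M_{j-1}<2$, and let $\pi_j$ be the probability of this given $\omega$. At an active step, give $O_j$ the mean $a_j=R_j/(2\pi_j)$ and put

$$M_j=M_{j-1}\,\ell_j(a_j,O_j)^\alpha/z_j(a_j).$$

At an inactive step, give $O_j$ mean zero and put $M_j=M_{j-1}$. Since $M$ is a nonnegative martingale, $\pi_j\ge\frac12$ inductively, and $a_j$ does lie between $0$ and $R_j$.

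This defines a scheme $q$ with mean $R/2$. As $M_m\le2e$, its density with respect to the distribution $q_0$ of $\varepsilon$ is at most $(2e)^\beta e^{6J}$. The density is $1$ when $R=0$. Thus $Eq\le\Gamma q_0$, and $q/\Gamma+(q_0-Eq/\Gamma)$ is an exact scheme with mean $(R-ER)/(2\Gamma)$. ∎

For a general process, we encode in a random corner only what cannot be predicted from that corner's own earlier coordinates. The prediction is passed to a second corner, the second prediction to a third, and so on.² Since (1) may charge an arbitrary price on a rare event, we must control what remains under every change of measure.

² Subtracting the prediction is the classical innovations device. Bounding the error of a mismatched filter by a relative entropy, as in (6), is also known; cf. [14].

**Theorem 1:** *Let $\varepsilon$ consist of fair signs. Suppose that*

$$|\xi_j|\le1\ \text{ for all } j,\qquad Ee^{u'\xi}\le e^{|u|^2/2}\ \text{ for all } u, \tag{5}$$

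*as is the case under (W). If the values of $\xi$ lie in a subspace of dimension $d\ge1$, then $\kappa(\xi)\le C\log 2d$. In particular, for every horizon and every problem (1),*

$$v(\xi)\le v\big(C\log(2m)\,\varepsilon\big).$$

*Proof:* Put $S^0=\xi$. Given $S^{k-1}$, define successively for $j=1,\dots,m$

$$S^k_j=E[S^{k-1}_j\mid O^k_{<j}],$$

and use fresh randomness to draw a sign $O^k_j$ with mean $\frac14(S_j^{k-1}-S_j^k)$. These means lie in $[-\frac12,\frac12]$. Since $E[O_j^k\mid O^k_{<j}]=0$, each $O^k$ is an exact scheme. Summing their means over $k\le K$ gives

$$\kappa(\xi-R)\le4K,\qquad R=E[S^K\mid\omega].$$

The remainder $R$ is adapted, has mean zero, and satisfies $|R_j|\le1$.

Now draw $\omega$ from another distribution $\nu$, with $h=D(\nu\|P)<\infty$, and run the same mechanism with the functions $S^k_j(o_{<j})$ unchanged. Write $\|U\|^2=E_\nu|U|^2$, put $X^0=\xi$, and let

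$$N_j^k=E_\nu[S_j^{k-1}\mid O^k_{<j}],\qquad X_j^k=E_\nu[\xi_j\mid O^k_{<j}].$$

The new distribution of $O^k$ has relative entropy at most $h$ with respect to the uniform one. Its successive conditional means are $\frac14(N^k_j-S^k_j)$. By the chain rule and (4),

$$\|N^k-S^k\|\le4\sqrt{2h}. \tag{6}$$

For $k\ge2$, the history $O^k_{<j}$ is independent of $\omega$ given $O^{k-1}_{<j}$. Hence

$$N_j^k-X_j^k=E_\nu[S_j^{k-1}-X_j^{k-1}\mid O^k_{<j}],$$

and this is trivially true for $k=1$. By induction and (6),

$$\|S^k-X^k\|\le4k\sqrt{2h}. \tag{7}$$

Next, $O^k$ is obtained from $S^{k-1}$ by randomization, so the chain rule and (4) give

$$I_\nu(\omega;O^k)\le I_\nu(S^{k-1};O^k)\le\tfrac1{12}\|S^{k-1}-N^k\|^2\le\tfrac1{12}\|S^{k-1}\|^2.$$

By (3) and (5), $|E_{\nu'}\xi|^2\le2D(\nu'\|P)$ for every $\nu'$. Apply this to the conditional distribution of $\omega$ given all of $O^k$, and average. By Jensen's inequality,

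$$\|X^k\|^2\le\big\|E_\nu[\xi\mid O^k]\big\|^2\le2h+2I_\nu(\omega;O^k)\le 2h+\tfrac16\|S^{k-1}\|^2.$$

Together with (7), this yields

$$\|S^k\|\le(4k+1)\sqrt{2h}+\tfrac12\|S^{k-1}\|. \tag{8}$$

Averaging (5) over a normal vector $u$ with covariance one half of the identity on the given subspace gives $Ee^{|\xi|^2/4}\le2^{d/2}$. Thus $\|S^0\|^2\le4h+2d$ by (3). Take $K=\lceil\log_42d\rceil$ and iterate (8):

$$\|R\|\le\|S^K\|\le16K\sqrt h+1\le17K\sqrt{h+1}.$$

As $\nu$ is arbitrary, (3) gives $E\exp\big(|R|^2/(17K)^2\big)\le e$.

Finally apply Lemma 2 to $R/(42K)$, with $\beta=1$ and $J_j(a)\le a^2$. Then $\Gamma\le1+2e^2<16$, so $\kappa(\xi)\le4K+32\cdot42K$. ∎

Madansky's formula allows a mean to lie anywhere in its range. When it is near one end, a large prediction cannot be subtracted without making a probability negative. We then postpone the coordinate to a later corner.

**Theorem 2:** *Suppose that each value of each $\varepsilon_j$ has probability at least $p$, and that $Ee^{u'\xi}\le Ee^{u'\varepsilon}$ for all $u$, as is the case under (W). Then $\kappa(\xi)\le C\log^7(2m/p)$.*

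*Proof:* After scaling and reflecting coordinates, $\varepsilon_j+p_j$ is a zero-one variable with mean $p_j\in[p,\frac12]$. Letting $u$ tend to infinity along the axes shows that $X_j=\xi_j+p_j$ lies in $[0,1]$. Put $\Lambda=\log(2m/p)$ and $K=\lceil4\Lambda\rceil$. A number $\delta\le\frac12$ will be chosen below.

For $j=1,\dots,m$ in turn we draw bits $W_j^1,\dots,W_j^K$. Let $\mathcal H^k_j$ be generated by the $W_i^l$ with $l\ge k$ and $i<j$, and put $M_j^k=E[X_j\mid\mathcal H_j^k]$. Call $(k,j)$ *open* if $M_j^k\le2p_j$. With $S^0=X$, set

$$(S_j^k,Y_j^k)=\begin{cases}(M_j^k,\ M_j^k)&\text{if $(k,j)$ is open,}\\(S_j^{k-1},\ p_j)&\text{otherwise.}\end{cases}$$

Given $\omega$ and the earlier bits, draw the $W_j^k$ independently with means $p_j+\delta(S_j^{k-1}-Y_j^k)$, which lie in $[0,1]$.

The fields $\mathcal H_j^k$ decrease in $k$, so induction gives

$$E[S_j^{k-1}\mid\mathcal H_j^k]=E[S_j^k\mid\mathcal H_j^k]=M_j^k.$$

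Let $O_j^k=W_j^k-p_j$ at open places, and let it be a fresh copy of $\varepsilon_j$ elsewhere. Then $O^k$ is an exact scheme with mean $\delta E[S^{k-1}-S^k\mid\omega]$. Therefore

$$\kappa(\xi-R)\le K/\delta,\qquad R_j=E[S_j^K\mid\omega]-p_j. \tag{9}$$

For $x,y\in[0,1]$ put $\psi_j(x,y)=(\sqrt{p_j+x}-\sqrt{p_j+y})^2$. This function is jointly convex, is at most $|x-y|$, and is within constant factors of $(x-y)^2/(p_j+x+y)$. For bits with means $x$ and $r$ we have $D(x\|r)\ge(\sqrt x-\sqrt r)^2$, and

$$D(x\|r)\le C\Lambda\frac{(x-r)^2}{p_j+|x-r|}\qquad\text{if } \tfrac12p_j\le r\le\tfrac32p_j. \tag{10}$$

To check (10), use $D\le(x-r)^2/(r(1-r))$ when $|x-r|\le2p_j$, and $D\le x\log(x/r)$ otherwise.

Change the measure to $\nu$ as before. Define the metric $\Delta$ and the size $\mathcal E$ by

$$\Delta(U,U')^2=E_\nu\sum_j\psi_j(U_j,U_j'),\qquad \mathcal E(U)=E_\nu\sum_j\psi_j(U_j,p_j).$$

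Let $N_j^k$ and $X_j^k$ be the $\nu$-expectations of $S_j^{k-1}$ and $X_j$ given $\mathcal H_j^k$. Apply the chain rule to $(W^k,\dots,W^K)$, keeping at step $j$ only the bit $W_j^k$. This gives

$$\Delta(N^k,M^k)\le\eta:=C\sqrt h/\delta.$$

Now $E_\nu[S_j^k\mid\mathcal H_j^k]$ is either $M_j^k$ or $N_j^k$, and conditioning contracts $\Delta$ by convexity. Hence $\Delta(N^{k+1},X^{k+1})\le\eta+\Delta(N^k,X^k)$. Since $N^1=X^1$, both $N^k$ and $M^k$ are within $k\eta$ of $X^k$.

At a place which is not open, $M_j^k>2p_j$, and so

$$E_\nu[\psi_j(S_j^k,p_j)\mid\mathcal H_j^k]\le N_j^k+p_j\le C\psi_j(N_j^k,p_j)+C\psi_j(M_j^k,p_j).$$

At open places $S_j^k=M_j^k$. It follows that $\mathcal E(S^k)\le C\mathcal E(X^k)+CK^2h/\delta^2$.

The hypothesis and (3) give $\sum_jD(E_{\nu'}X_j\|p_j)\le D(\nu'\|P)$ for every $\nu'$. Arguing as for Theorem 1,

$$\mathcal E(X^k)\le h+I_\nu(\omega;W^k,\dots,W^K)\le h+C\Lambda\delta\sum_{l=k}^K\mathcal E(S^{l-1}).$$

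For the last inequality, use the chain rule and compare $W_j^l$ with a bit of mean $r=p_j+\delta(p_j-Y_j^l)$. This $r$ is $\mathcal H_j^k$-measurable, and (10) applies with $x-r=\delta(S_j^{l-1}-p_j)$.

Take $\delta=c/(\Lambda K)$ with $c$ small. Then $s_k=\max_{k\le l\le K}\mathcal E(S^l)$ satisfies

$$s_k\le CK^2h/\delta^2+\tfrac12s_{k-1},\qquad s_0\le m.$$

Put $\Phi=\sum_j\psi_j(p_j+R_j,p_j)$. We obtain $E_\nu\Phi\le s_K\le Ah+2^{-K}m$, where $A=C\Lambda^6\ge1$. By (3),

$$Ee^{\Phi/A}\le1+2^{1-K}m/A. \tag{11}$$

Write $R=R'+R''$, where $R'$ retains the coordinates of $R$ as long as the partial sums of $\Phi$ are at most $p/10$. Both parts are adapted. We have $|R_j'|\le p_j$ and $\sum_jJ_j(R_j')\le C$, so Lemma 2 with $\beta=1$ gives $\kappa(R'-ER')\le C$.

For $R''$, apply Lemma 2 to $cR''/(\Lambda A)$ with $\beta=\Lambda$. By (10), $6J\le\Phi/A$ when $c$ is small. The vector $R''$ vanishes unless $\Phi>p/10$, and by (11),

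$$E[e^{\Phi/A};\,\Phi>p/10]\le\frac{Ee^{\Phi/A}-1}{1-e^{-p/(10A)}}\le20\cdot2^{-K}e^\Lambda.$$

Since $2e^2<16$, we get $\Gamma\le21$. Thus $\kappa(R''-ER'')\le C\Lambda A$. As $ER=0$, adding these bounds to (9) finishes the proof. ∎

We turn to a bound that does not involve $m$. For a random vector $Z$ with finitely many values, let $w(Z)$ be the maximum of $E\,Z'\varepsilon$ over all couplings with a vector of independent fair signs. Let $w_G(Z)$ be the same quantity for a standard normal vector. Put

$$r_Z(s)=\inf\{I(Z;\tilde Z)+E\varphi_s(Z,\tilde Z)\},\qquad\varphi_s(z,\tilde z)=\sum_j\min\{1,(z_j-\tilde z_j)^2/s^2\},$$

where the infimum is over couplings of two copies of $Z$. Liu and Zadik [8, Theorem 2.1], refining the theorem of Bednorz and Latała [3], prove that the following three quantities agree within absolute constant factors:

$$w(Z),\qquad\int_0^\infty r_Z(s)\,ds,\qquad\inf_a\{E\|a(Z)\|_1+w_G(Z-a(Z))\}. \tag{12}$$

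By [13, Corollary 1.2], a vector $X$ with $Ee^{u'X}\le e^{|u|^2/2}$ for all $u$ equals $CE[G\mid X]$ for some standard normal $G$. If also $|X_j|\le1$, the last expression in (12) shows that

$$E\,Z'X\le Cw(Z) \tag{13}$$

for every coupling of $X$ and $Z$.

**Lemma 3:** *Let $Z$ and $H$ take finitely many values. Suppose that $I(V;H)\le\frac12I(V;Z)$ whenever $V$ is independent of $H$ given $Z$. Then $w(Z)\le CE\,w(Z\mid H)$, where $w(Z\mid H)$ is computed for the conditional distribution.*

*Proof:* Fix $s$. For each $j$, independently, draw a standard normal $\theta_j$, a uniform angle $\phi_j$, and a sign with mean $\frac12\cos(\theta_jZ_j/s+\phi_j)$. Let $V$ record all of these, and let $P_z$ be its distribution when $Z=z$.

For inputs $z$ and $\tilde z$, the expected squared difference of the two $j$th means is $\frac14(1-e^{-(z_j-\tilde z_j)^2/(2s^2)})$. For signs with means in $[-\frac12,\frac12]$, relative entropy and squared Hellinger distance are both comparable to the squared difference of the means. Hence

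$$D(P_z\|P_{\tilde z})\le C\varphi_s(z,\tilde z),\qquad-\log\int\sqrt{dP_z\,dP_{\tilde z}}\ge c\,\varphi_s(z,\tilde z).$$

For any coupling, $I(Z;V)\le I(Z;\tilde Z)+ED(P_Z\|P_{\tilde Z})$. Thus $I(Z;V)\le Cr_Z(s)$.

For the reverse bound (cf. [7]), let $\tilde Z$ be a conditionally independent copy of $Z$ given $V$. Let $\mu$ be the distribution of $V$ given $(Z,\tilde Z)$. Then

$$ED(\mu\|P_Z)=ED(\mu\|P_{\tilde Z})=I(Z;V)-I(Z;\tilde Z).$$

By Jensen's inequality, $D(\mu\|P_z)+D(\mu\|P_{\tilde z})\ge-2\log\int\sqrt{dP_z\,dP_{\tilde z}}$. Therefore $r_Z(s)\le CI(Z;V)$.

Finally $I(Z;V\mid H)=I(Z;V)-I(V;H)\ge\frac12I(Z;V)$. Thus $r_Z(s)\le CE\,r_{Z\mid H}(s)$. Integrate and use (12). ∎

**Theorem 3:** *Let $\varepsilon$ consist of fair signs, and suppose only that each block $\xi_{(t)}$ separately satisfies (5). Then $\kappa(\xi)\le C\sqrt T$. Under this hypothesis the order $\sqrt T$ is best possible.*

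*Proof:* Put $\rho^2=1/(2T)$. We construct the scheme stage by stage. At stage $t$, let $H$ be the earlier output, and assume inductively that

$$I(V;H)\le(t-1)\rho^2I(V;\omega) \tag{14}$$

for every $V$ obtained from $\omega$ by independent randomization.

Consider all ways of drawing a block of signs $U$, using $H$ and $\mathcal F_t$, so that $U$ is uniform and independent of $H$. The possible means $E[U\mid\mathcal F_t]$ form a compact convex set. Its support function at an $\mathcal F_t$-measurable $Z$ is $E\,w(Z\mid H)$. By (14), Lemma 3 and (13), this is at least $cE\,Z'\xi_{(t)}$. So some such $U$ has mean $c\xi_{(t)}$.

Obtain $O_{(t)}$ by reversing each sign of $U$ independently with probability $(1-\rho)/2$. It is uniform, independent of $H$, and has mean $c\rho\xi_{(t)}$. For a uniform input, such noise multiplies mutual information by at most $\rho^2$, in every dimension [1]. Therefore

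$$I(V;O_{(t)}\mid H)\le\rho^2I(V;U\mid H)\le\rho^2I(V;\omega),$$

and (14) holds at the next stage. This proves the upper bound.

For sharpness, let every block be the same single fair sign. The convex function $|\sum_tz_t|$ gives $T\le\kappa(\xi)\sqrt T$. ∎

Schemes can equally be defined with a standard normal vector as output, and the two symmetric bounds carry over.

**Corollary:** *Let $\xi$ be adapted on a finite tree, with $Ee^{u'\xi}\le e^{|u|^2/2}$ for all $u$. There is a scheme with standard normal output $G$ such that*

$$\xi_{(t)}=\kappa E[G_{(t)}\mid\mathcal F_t],\qquad\kappa\le C\min\{\log2m,\sqrt T\}.$$

*Consequently $v(\xi)\le v(\kappa G)$ for every problem (1), the latter value being taken over integrable policies.*

*Proof:* Replace each $\xi_j$ by $n$ copies of $\xi_j/\sqrt n$. For large $n$, (5) holds, and the values still span at most $m$ dimensions. Let $O_{ji}$ be the signs supplied by Theorem 1 or Theorem 3. Take $G_j=n^{-1/2}\sum_iO_{ji}|g_{ji}|$, with independent standard normal $g_{ji}$. This costs a further factor $\sqrt{\pi/2}$. Policies are transferred as in Lemma 1. ∎

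Two examples will show that the dilation cannot be bounded. In both, (W) is proved by using a fact that becomes known one stage too late.

For the first, put $g=\lceil\sqrt T\rceil+1$ and $N=\lceil2\log g\rceil$. Begin with $g^T$ independent strings of $N$ fair signs each. At stage $t$ there will be $g^{T-t+1}$ strings of length $n_t=2^{t-1}N$, arranged in groups of $g$. For each group $y_1,\dots,y_g$, draw a fresh string $s$ of fair signs, called its mask. The block $\xi_{(t)}$ lists, for all groups, the numbers

$$\tfrac12y_{il}s_l,\qquad i\le g,\quad l\le n_t.$$

After stage $t$, a uniformly random pair $\pi_t=\{i,i'\}$, $i<i'$, is announced. Each group is then replaced by the single string $(y_i,y_{i'})$, and its other strings are discarded. The field $\mathcal F_t$ is generated by the initial strings, the masks through stage $t$, and $\pi_{<t}$.

To verify (W), fix all the pairs. Regard each coordinate as an edge joining an initial sign to a mask sign. Divide the edges into two classes.

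- The edges belonging to the second retained string $y_{i'}$, at every stage, form a forest, because each mask sign meets exactly one of them.
- Direct the other edges from a discarded sign to its mask, and from the mask to the first retained string. Every vertex has at most one outgoing edge. There is no directed cycle, since a directed path meets masks of increasing stages. So these edges also form a forest.

Products along the edges of a forest are independent fair signs. Choose one class at random, keep its products, and put fresh signs on the other. The result is a uniform corner with conditional mean $\xi$, which proves (W).

Now let $G$ be the output of an exact scheme with mean $\xi/\kappa$. It may consist of signs or of normal variables. Put $\rho=1/(2\kappa)$ and $\theta=\rho^2-1/g$. We have $\rho\le1$ because $EG_j^2=1$. We shall show that $\theta\le4/\sqrt T$, and may assume $\theta>0$.

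Write $G_{<t}$ for the blocks before stage $t$. Let $a_t$ be the average of $I(y;G_{<t}\mid\pi_{<t})/n_t$ over the strings $y$ present at stage $t$. Then $a_1=0$ and $a_{T+1}\le\log2$.

Fix a group and a pair $i,i'$. The strings $y_i,y_{i'}$ are independent given $\pi_{<t}$. The block $G_{(t)}$ is independent of $G_{<t}$, and the entropy of $\pi_{<t}$ is at most $(t-1)N$. The chain rule therefore gives

$$\begin{aligned}I(y_i,y_{i'};G_{<t+1}\mid\pi_{<t})\ge{}&I(y_i;G_{<t}\mid\pi_{<t})+I(y_{i'};G_{<t}\mid\pi_{<t})\\&+I(y_i,y_{i'};G_{(t)})-(t-1)N.\end{aligned} \tag{15}$$

For two independent signs or standard normal variables, $\log Ee^{\lambda G_1G_2}\le\lambda^2$ when $|\lambda|\le\frac12$. By (3),

$$I(y_i,y_{i'};G_{(t)})\ge\frac\theta2\sum_lE[y_{il}y_{i'l}G_{il}G_{i'l}]-\frac{n_t\theta^2}4.$$

The prescribed mean forces

$$E\Big(\sum_iy_{il}G_{il}\Big)^2\ge\Big(E\,s_l\sum_iy_{il}G_{il}\Big)^2=\rho^2g^2.$$

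The diagonal terms on the left contribute $g$, so the average off-diagonal term is at least $\theta$. Hence the average of $I(y_i,y_{i'};G_{(t)})$ over pairs is at least $n_t\theta^2/4$.

By nonanticipativity, $\pi_t$ is independent of $(\mathcal F_t,G_{<t+1})$. Averaging (15) over pairs and groups thus yields

$$a_{t+1}\ge a_t+\theta^2/8-(t-1)2^{-t}.$$

Summing gives $T\theta^2/8\le1+\log2<2$. So $\theta\le4/\sqrt T$ and $\rho^2\le5/\sqrt T$. Since $m\le TNg^T$, the example establishes the following.

**Theorem 4:** *For every $T$ there is an adapted $\xi$, with $\log m\le CT\log2T$, which satisfies (W) for fair signs and has $\kappa(\xi)\ge T^{1/4}/5$. The same lower bound holds for schemes with standard normal output. In particular, the factor $\log2m$ in Theorem 1 and the Corollary cannot be replaced by $o\big((\log m/\log\log m)^{1/4}\big)$.*

The second example has means near the ends of their ranges. Its pattern of conflicts is adapted from the on-line coloring construction of Halldórsson and Szegedy [6].

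Let $T\ge2$ and $r=\lceil\log_2T\rceil$. At stage $t$, a uniformly random set $L_t$ of $2r$ out of $4r$ colors is announced. After that stage, its color $\gamma_t$ is drawn uniformly from $L_t$ and announced. Stages $s<t$ *conflict* if $\gamma_s\notin L_t$. Stages of the same color never conflict.

At stage $t$ we also observe a word $\sigma_t$ of $T$ letters, from an alphabet of size $T^3$. If $s<t$ conflict, letter $s$ of $\sigma_t$ copies letter $t$ of $\sigma_s$. All other letters are fresh and uniform. There are $n=T^{3T}$ possible words. Put $p=1/n$ and

$$\xi_{(t)}=(e_{\sigma_t}-p\mathbf 1)/(8r),$$

where $e_\sigma$ is the unit vector indexed by $\sigma$. Let $\varepsilon=W-p\mathbf 1$, where $W$ consists of $Tn$ independent bits of mean $p$.

To verify (W), choose a color uniformly, keep the words of that color, and replace the others by fresh words. Given all lists and colors, the resulting words $\tau_t$ are independent and uniform. Moreover $E[e_{\tau_t}-p\mathbf 1\mid\omega]=2\xi_{(t)}$.

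A uniform word $\tau$ can also be produced from $n$ independent bits, by choosing uniformly among the positions of the ones, or among all positions if there are none. By symmetry,

$$E[W_{(t)}-p\mathbf 1\mid\tau]=\big(1-(1-p)^{n-1}\big)(e_\tau-p\mathbf 1),$$

and the coefficient is at least $\frac12$. Composing the two couplings proves (W).

Suppose now that $W-p\mathbf 1$ is the output of an exact scheme with mean $\xi/\kappa$. Let $U$ be the set of stages with $W_{t,\sigma_t}=1$. Each stage belongs to $U$ with probability $p+(1-p)/(8r\kappa)$. This is at most one, so $8r\kappa\ge1$, and hence $E|U|\ge T/(8r\kappa)$.

If $U$ contains conflicting stages $s,t$, then $W$ has ones at some positions $(s,\sigma)$ and $(t,\sigma')$ for which letter $t$ of $\sigma$ equals letter $s$ of $\sigma'$. For given $s,t$, the expected number of such pairs is $T^{-3}$. So $U$ contains a conflict with probability at most $1/T$.

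Form $U'$ by admitting the members of $U$ in order, rejecting any that conflicts with one already admitted. Then $E|U|\le E|U'|+1$. Admission is decided before the color is drawn. While $U'$ has fewer than $r$ colors, each admission therefore adds a new color with probability at least $\frac12$. The expected number of these admissions is at most $2r$.

After that, admission at stage $t$ requires the fresh set $L_t$ to contain $r$ specified colors. This has probability at most $2^{-r}\le1/T$. Altogether $E|U|\le2r+2\le4r$, which gives our last result.

**Theorem 5:** *For every $T\ge2$ there are $\xi$ and $\varepsilon$ satisfying (W), with $\log(2m/p)\le CT\log T$, for which*

$$\kappa(\xi)\ge\frac{T}{32\lceil\log_2T\rceil^2}.$$

*Thus (2) is best possible up to a factor of order $\log^2T$, and the exponent in Theorem 2 cannot be smaller than one.*

By Lemma 1, each of these two examples yields, for any smaller dilation, a linear program whose value exceeds that of the independent two-point model.

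In summary, whenever (W) holds on a finite tree, Madansky's chain of inequalities extends to

$$Q(0)\le EQ(\xi)\le v(\xi)\le v(\kappa\varepsilon).$$

One may take $\kappa=\min\{T,\,C\log^7(2m/p)\}$ in general, and $\kappa=C\min\{\sqrt T,\,\log2m\}$ when the means are at the midpoints. In the general case the exponent of $T$ is exactly one. We have not determined the exponent of $T$ in the symmetric case under (W), which lies between $\frac14$ and $\frac12$, nor the best powers of the logarithms.
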